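# Identifying the Central Quantile Subspace from Low-Dimensional Quantile Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conditional mean is determined by the regressions of the response on the one-dimensional projections of the predictor. Christou (2019a) proposed to build the central quantile subspace from such univariate regressions. We ask how many indices must be smoothed together before quantile regressions determine this subspace. The answer has three parts. First, one index is not enough even for a linear quantile: the univariate median regressions of the normal linear model are shared by single index models pointing in *almost every direction*. Second, for a $d$-dimensional subspace of $\mathbb R^p$, the exact number is $\min(d+1,p)$. Below this threshold, identification can fail even when the central subspace, the least squares direction, and the fits and risks at all levels above a given $\delta>0$ are supplied. The lower bound extends to expectiles other than the mean. Third, two *pure noise* predictors can restore identification. With them, and under a curvature condition, bivariate regressions at one level determine the subspace whatever its dimension. Together with the distribution of the response, they can determine the entire joint distribution.

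## 1 Introduction

Quantile regression (QR; Koenker and Bassett 1978) describes how a chosen part of the distribution of a response $Y$ depends on a $p\times1$ predictor $X$. Nonparametric QR is practical only in low dimensions, so one looks for a few linear combinations of $X$ that carry the dependence.

Sufficient dimension reduction does this for the whole conditional distribution (Li 1991), for the conditional mean (Cook and Li 2002), and for general statistical functionals (Luo et al. 2014). For quantiles, Wu et al. (2010) and Kong and Xia (2012) studied the single index QR (SIQR) model, and Kong and Xia (2014) the multi index QR (MIQR) model. Christou (2019a, 2019b) proposed an inexpensive construction of the $\tau$th central quantile subspace ($\tau$-CQS). It starts from one least squares direction and obtains the others from univariate regressions $Q_\tau(Y|b^\top X)$.

For the mean, univariate regressions contain everything. Indeed,
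$$E\{E(Y|X)e^{ib^\top X}\}=E\{E(Y|b^\top X)e^{ib^\top X}\},$$
so they determine $E(Y|X)$ by the argument of Cramér and Wold (1936). This principle underlies the specification tests of Bierens (1982) and Escanciano (2006). Conde-Amboage et al. (2015) gave a quantile version: a *given* function $g$ is the conditional quantile if and only if $\Pr\{Y\le g(X)|b^\top X\}=\tau$ for all $b$. That criterion uses the residuals of a $p$-variate candidate. It does not say what the functions $Q_\tau(Y|b^\top X)$ themselves determine.

In this work we study that question for projections of every dimension. To our knowledge it has not been considered before. It is a nonlinear problem, because quantiles obey no law of iterated expectations. Our results concern identification, so the negative ones apply to every algorithm that uses the same inputs.

The paper is arranged as follows. Section 2 sets up the problem, Section 3 treats the SIQR model, and Section 4 finds the exact threshold for the MIQR model. Section 5 considers other functionals, and Section 6 shows the effect of noise predictors. Examples and a discussion follow in Sections 7 and 8. The assumptions, two lemmas and the longer proofs are in the Appendix.

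## 2 Marginal Quantile Regressions

Fix $\tau\in(0,1)$ and $p\ge2$. The distribution of $X$ is known and satisfies Assumption 1 of Appendix A, as every nonsingular normal or $t$ distribution does. All joint laws have this marginal and are *regular*, meaning that $Y$ has a smooth positive conditional density (Assumption 2). If $U$ is a function of $X$ and of independent noise, then $Q_\tau(Y|U)$ is the almost surely unique function $q(U)$ such that
$$\Pr\{Y\le q(U)\,|\,U\}=\tau. \tag{2.1}$$

The central subspace (CS) is the smallest column space $\mathcal S(B)$ such that the law of $Y$ given $X$ depends only on $B^\top X$. The $\tau$-CQS is the smallest one such that $Q_\tau(Y|X)$ depends only on $B^\top X$ (Luo et al. 2014). It is spanned by the gradients of $x\mapsto Q_\tau(Y|x)$, and its dimension is denoted by $d_\tau$. Christou (2019a) instead requires $Y$ and $Q_\tau(Y|X)$ to be independent given $B^\top X$. For regular laws this is equivalent, by (2.1).

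The *marginal quantile regressions of order $k$* of a law $P$ are
$$\mathcal M_k(P)=\big(Q_\tau(Y|B^\top X):\ B\in\mathbb R^{p\times k}\big),$$
where $B$ may have any rank. We say that $\mathcal M_k$ *identifies* the $\tau$-CQS of $P$ if every regular $\tilde P$ with $\mathcal M_k(\tilde P)=\mathcal M_k(P)$ has the same $\tau$-CQS as $P$.

For standardized $X$, the population version of Algorithm 2 of Christou (2019a) is
$$\beta_{\tau,0}=\beta_\tau^*=E\{Q_\tau(Y|X)X\},\qquad \beta_{\tau,j}=E\{Q_\tau(Y|\beta_{\tau,j-1}^\top X)X\}. \tag{2.2}$$
It takes the $d_\tau$ leading eigenvectors of $V_\tau V_\tau^\top$, where $V_\tau=(\beta_{\tau,0},\dots,\beta_{\tau,p-1})$. Its inputs are therefore $\beta_\tau^*$, $d_\tau$ and $\mathcal M_1$. The following application of the argument of Li and Duan (1989) motivates our question.

**Proposition 2.1** *If $X$ is spherically distributed and the expectations in (2.2) exist, then every $\beta_{\tau,j}$ is a multiple of $\beta^*_\tau$.*

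**Proof:** For a unit vector $b$ we have $E(X|b^\top X)=bb^\top X$. Hence $E\{Q_\tau(Y|b^\top X)X\}$ is a multiple of $b$. For $b=0$ it is zero. ∎

Thus $V_\tau$ has rank at most one for standardized elliptical predictors. When $d_\tau\ge2$, the $d_\tau$ nonzero eigenvalues needed in the proof of Theorem 4.4 of Christou (2019a) are not available. One might hope to repair this by a better use of the same inputs. Section 4 shows that this is impossible in general.

## 3 Identification of the $\tau$-CQS for a SIQR Model

Let $X\sim N(0,I_p)$ and $Y=\gamma^\top X+\varepsilon$, with an independent centered normal error. For each unit vector $b$, the median of $Y$ given $b^\top X$ is $(\gamma^\top b)\,b^\top X$. The next theorem shows that any nonconstant member of this family could be the full conditional median.

**Theorem 3.1** *Let $X$ satisfy Assumption 1, let $\gamma\in\mathbb R^p$, and let $\beta$ be a unit vector with $\gamma^\top\beta\ne0$. There is a regular law such that*
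$$Q_\tau(Y|X)=(\gamma^\top\beta)\,\beta^\top X$$
*and*
$$Q_\tau(Y|b^\top X)=(\gamma^\top b)\,b^\top X\quad\text{for every unit vector } b. \tag{3.1}$$

**Proof:** See Appendix B.2. ∎

**Remark 3.2** The right side of (3.1) does not involve $\beta$. Conversely, a SIQR model satisfying (3.1) cannot have its direction orthogonal to $\gamma$. Its conditional quantile would then be zero, and so would all of $\mathcal M_1$. Hence the theorem lists all directions compatible with (3.1). Methods that compare check losses across directions use more than $\mathcal M_1$ and are not contradicted.

## 4 Identification of the $\tau$-CQS for a MIQR Model

### 4.1 Upper bound

One index more than $d_\tau$ is enough. The proof is the Fourier argument recalled in Section 1.

**Theorem 4.1** *Let $P$ be regular and $k\ge\min(d_\tau+1,p)$. Every regular $\tilde P$ with $\mathcal M_k(\tilde P)=\mathcal M_k(P)$ has the same $Q_\tau(Y|X)$ as $P$.*

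**Proof:** The case $k\ge p$ is trivial. Otherwise, let $q(X)$ be the conditional quantile under $P$, let $B_\tau$ be a basis matrix of its $\tau$-CQS, and put $U=(B_\tau^\top X,b^\top X)$. Since $q(X)$ is a function of $U$, (2.1) gives $Q_\tau(Y|U)=q(X)$ under $P$, and hence under $\tilde P$. If $\tilde F$ is the conditional distribution function under $\tilde P$, it follows that
$$E\big[\{\tilde F(q(X)|X)-\tau\}e^{ib^\top X}\big]=0\quad\text{for all } b.$$
Therefore $\tilde F(q(X)|X)=\tau$ almost surely. ∎

### 4.2 Lower bound

Suppose that $k$ directions of the $\tau$-CQS are already known. Regressions of order $k$ may say nothing at all about the remaining directions. Write $\rho_s(u)=\{s-I(u<0)\}u$ for the check loss.

**Theorem 4.2** *Let $X\sim N(0,I_p)$, $1\le k<p$ and $0<\delta<\tau$. Fix a $k$-dimensional subspace $\mathcal S_0$ and a nonzero $\beta\in\mathcal S_0$. There are regular laws $P_{\mathcal S}$, one for every subspace $\mathcal S\supseteq\mathcal S_0$, with the following properties.*

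*(a) The $\tau$-CQS of $P_{\mathcal S}$ is $\mathcal S$.*

*(b) For every $B\in\mathbb R^{p\times k}$ and every level $s\in[\delta,1)$, neither $Q_s(Y|B^\top X)$ nor its risk $E\rho_s\{Y-Q_s(Y|B^\top X)\}$ depends on $\mathcal S$.*

*(c) Under every $P_{\mathcal S}$, the CS is $\mathbb R^p$ and $\beta_\tau^*=\beta$.*

*(d) If $B$ has rank less than $k$, then (b) also holds with $B^\top X$ replaced by any function of $B^\top X$ and independent noise.*

*For any other $X$ satisfying Assumption 1, there are regular laws that satisfy (a) and have a common $\mathcal M_k$.*

**Proof:** See Appendix B.3. ∎

**Corollary 4.3** *Let $1\le k,d\le p$. Then $\mathcal M_k$ identifies the $\tau$-CQS of every regular law with $d_\tau=d$ if and only if*
$$k\ge\min(d+1,p).$$
*If $k<d<p$ or $k=d=1$, identification fails even when $d_\tau$ is known.*

**Proof:** Sufficiency is Theorem 4.1. If $k\le d$ and $k<p$, apply Theorem 4.2 to two distinct subspaces containing $\mathcal S_0$, one of dimension $d$. When $k<d<p$, both can have dimension $d$. The case $k=d=1$ is Theorem 3.1. ∎

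**Remark 4.4** Take $k=1$ and $2\le d_\tau<p$. No rule based on the CS, $\beta_\tau^*$, $d_\tau$ and the univariate quantile regressions recovers the $\tau$-CQS of all regular laws. Christou (2019a) also allows regressions on $u(b^\top X)$ for a function $u$. Part (d) with $k=2$ gives the same conclusion for these when $3\le d_\tau<p$.

The restriction $\delta>0$ is necessary. Univariate regressions at *all* levels determine the law of each $(Y,b^\top X)$, and hence the joint law.

## 5 Identification for a Statistical Functional $T$

The obstruction is not peculiar to quantiles. Let $T(Y)$ be the root $t$ of $E\psi(t-Y)=0$, where $\psi$ satisfies Assumption 3. This class contains the quantiles, Huber's location functional, and every expectile other than the mean. The $T$-central subspace is defined like the $\tau$-CQS, with $T(Y|X)$ in place of $Q_\tau(Y|X)$.

**Theorem 5.1** *Let $1\le k<p$ and*
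$$Y=X_1^2+\dots+X_k^2+\varepsilon,$$
*where $(X,\varepsilon)\sim N(0,I_{p+1})$, so that the $T$-central subspace has dimension $k$. There is a regular law that has the same $T(Y|B^\top X)$ for every $B\in\mathbb R^{p\times k}$ and whose $T$-central subspace is $\mathbb R^p$.*

**Proof:** See Appendix B.4. ∎

In particular, the mean is the only expectile whose central subspace is always identified by univariate regressions.

## 6 Added Noise Predictors

Let $\xi\sim N(0,I_2)$ be independent of $(X,Y)$, and consider the regressions of $Y$ on $B^\top X+\xi$ for $B\in\mathbb R^{p\times2}$. These are bivariate marginal regressions for the enlarged predictor $(X,\xi)$. A noisy mean regression can be computed from the noiseless one. For quantiles this is no longer true, and the noisy regressions can carry new information.

Put $F_B(y|m)=\Pr(Y\le y\,|\,B^\top X+\xi=m)$, which is analytic in $m\in\mathbb R^2$. The contour of the quantile surface at height $y$ is $\{m:F_B(y|m)=\tau\}$. We call $y$ a *curved height* if, for some $B$, this contour has a point at which $\nabla_mF_B\ne0$ and the curvature is nonzero. Let $\mathcal C$ be the closure of the set of curved heights of $P$.

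**Theorem 6.1** *Suppose that $Ee^{c\|X\|}<\infty$ for some $c>0$. Let $P$ and $\tilde P$ be regular laws with the same $Q_\tau(Y|B^\top X+\xi)$ for every $B\in\mathbb R^{p\times2}$.*

*(a) For each $y\in\mathcal C$ there is $c(y)>0$ such that*
$$\tilde F(y|x)-\tau=c(y)\{F(y|x)-\tau\}\quad\text{for all }x\in\mathbb R^p.$$

*(b) If $\mathcal C$ contains the range of $Q_\tau(Y|x)$ under $P$, the two laws have the same conditional $\tau$-quantile, and hence the same $\tau$-CQS.*

*(c) If $\mathcal C=\mathbb R$, they have the same CS. If, in addition, $Y$ has the same distribution under both, then $\tilde P=P$.*

**Proof:** See Appendix B.5. ∎

**Remark 6.2** The proof recovers a function from the zeros of its Gaussian smoothings, an idea from vision theory. Yuille and Poggio (1985) treated polynomial signals. Allen and Kon (2014) treated exponentially decaying signals, using scales that tend to infinity and a genericity condition that the Gaussian kernel itself fails. Both works use a single scale parameter. Here the whole covariance matrix of the noise can vary, and a small curved piece of the zero set is enough (Lemma B.2).

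## 7 Examples

In these examples $(X,\varepsilon)\sim N(0,I_{p+1})$.

**Example 1:** Let $Y=X_1^3+X_2+g(X_3,\dots,X_p)+\varepsilon$, with $g$ smooth. Let $G$ be the distribution function of $g(X_3,\dots,X_p)+\varepsilon$, and take $B=t(e_1,e_2)$. Up to a positive factor, $F_B(y|tm)-\tau$ is the convolution of
$$\{G(y-m_1^3-m_2)-\tau\}e^{-\|m\|^2/2}$$
with the $N(0,t^{-2}I_2)$ density. As $t\to\infty$, this convolution converges locally in $C^2$ to the displayed function, which has simple zeros along a cubic curve. Hence every height is curved.

By Theorem 6.1(c), the noisy bivariate regressions at one level and the distribution of $Y$ determine the joint law. This includes $g=\sum_{j\ge3}x_j^2$, for which $d_\tau=p$.

**Example 2:** Let $p\ge3$ and $Y=X_1^2+X_2^2+\varepsilon$. By Theorem 5.1, $\mathcal M_2$ cannot distinguish $d_\tau=2$ from $d_\tau=p$. The argument of Example 1, with circles in place of cubics, shows that every $y>\Phi^{-1}(\tau)$ is a curved height. By Theorem 6.1(b), two noise predictors restore identification.

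**Example 3:** The conditions on $\mathcal C$ cannot be omitted. For $\tau=1/2$, the models $Y=X_1+\varepsilon$ and $Y=X_1+2\varepsilon$ have the same noisy median regressions, but the proportionality in Theorem 6.1(a) fails. For $p\ge4$, Theorem 4.2(d) with $k=3$ gives laws with the same noisy bivariate regressions and different $\tau$-CQS.

## 8 Discussion

In this work we showed that marginal quantile regressions identify every $d$-dimensional $\tau$-CQS exactly when their order is at least $\min(d+1,p)$. With two noise predictors and curved contours, order two suffices for any $d$.

The lower bounds do not affect methods that use the full quantile surface throughout. For instance, the $\tau$-CQS is the central mean subspace of the response $Q_\tau(Y|X)$, so methods for the mean can be applied to that response.

Two questions remain open. We do not know whether $\mathcal M_d$ suffices when $d_\tau=d$ is known and $2\le d<p$. Also, Theorem 6.1 uses analytic continuation and gives no rate of estimation.

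## A Notation and Assumptions

**Notation:** $\Phi$ is the standard normal distribution function and $\phi$ is the $N(0,I_p)$ density. We use the Euclidean norm for vectors and the operator norm for matrices. Smooth means $C^\infty$. We fix a smooth nonincreasing function $\theta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

A *flat* is an affine subspace $A=\{x:B^\top x=c\}$. For almost every value $c$ of $B^\top X$, the conditional density of $X$ on $A$ is proportional to its density $f$. We write $E(\cdot|A)$ for the corresponding expectation, and $F(y|A)=E\{F(y|X)|A\}$.

**Assumptions**

1. $X$ has a smooth density with $f(x)\ge c_0e^{-c_1\|x\|^2}$ on $\mathbb R^p$, for some $c_0,c_1>0$.
2. $F(y|x)=\Pr(Y\le y|X=x)$ is smooth on $\mathbb R^{p+1}$, and $\partial_yF>0$.
3. The function $\psi$ is nondecreasing, takes both signs, and has at most polynomial growth. It agrees with a polynomial on some half-line $[a,\infty)$, but is not a polynomial on $\mathbb R$.

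Under Assumption 3, if $Y$ has a positive density and all moments, then $t\mapsto E\psi(t-Y)$ is continuous, strictly increasing, and has exactly one root.

## B Proof of Main Results

### B.1 Some Lemmas

The lower bounds use functions whose integrals vanish over a prescribed family of flats. Such functions are familiar in tomography with incomplete data (Natterer 1986). Here they must also fit together into distribution functions with prescribed quantiles.

Write $x=(v,z)\in\mathbb R^k\times\mathbb R^{p-k}$ and $X=(V,Z)$. Call a flat *shallow* if it is a graph $\{(v_0+Mz,z):z\in\mathbb R^{p-k}\}$ contained in $\{\|v\|^2\le1+\|z\|^2\}$. Put
$$\vartheta(x)=\theta\{\|v\|^2/(1+\|z\|^2)\}.$$

**Lemma B.1** *Let $X\sim N(0,I_p)$ and let $A$ be a flat of codimension at most $k$.*

*(a) If $A$ is shallow and $\int\chi(z)\,dz=0$, then $E\{\vartheta(X)\chi(Z)/\phi(X)\,|\,A\}=0$.*

*(b) If $A$ is not shallow, then $\Pr(\|V\|\le r\,|\,A)\le2r$ for $0<r\le1/4$.*

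**Proof:** On a shallow flat, $\vartheta=1$ and Lebesgue measure is a constant multiple of $dz$. This proves (a).

For (b), let $L$ be the direction space of $A$. Given $A$, the vector $X$ is normal, its covariance is the projection onto $L$, and its mean $(\bar v,\bar z)\in A$ is orthogonal to $L$.

Suppose that some unit vector $(e_v,e_z)\in L$ has $\|e_v\|\ge1/2$. Then $e_v^\top V/\|e_v\|$ has variance at least $1/4$. Its density is therefore less than one, and the bound follows.

Otherwise, the projection of $L$ onto the $z$ coordinates is injective. Since $\dim L\ge p-k$, the flat is a graph, with $\|M\|^2\le1/3$. The inequality
$$\|v_0+Mz\|^2\le(\|v_0\|^2+\|M\|^2)(1+\|z\|^2)$$
shows that $\|v_0\|^2>2/3$, since $A$ is not shallow. Orthogonality gives $\bar z=-M^\top\bar v$, so $v_0=(I+MM^\top)\bar v$ and $\|\bar v\|\ge\frac34\|v_0\|>1/2$.

Thus $\bar v^\top V/\|\bar v\|$ is normal, possibly degenerate, and its mean is at distance at least $1/4$ from $[-r,r]$. At distance $t$ from its mean, a normal density is at most $(t\sqrt{2\pi e})^{-1}<1/(4t)$. The bound follows. ∎

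**Lemma B.2** *Let $\mu,\tilde\mu$ be finite signed measures on $\mathbb R^2$. For positive definite $\Sigma$, let $u(m,\Sigma)$ and $\tilde u(m,\Sigma)$ be their convolutions with the $N(0,\Sigma)$ density. Suppose that $u(\cdot,I_2)$ has a zero $m_0$ at which its gradient and the curvature of its zero set are nonzero. If $\tilde u$ vanishes on $\{u=0\}$ near $(m_0,I_2)$, then $\tilde\mu=c\mu$ for a constant $c$.*

**Proof:** Let $\nabla$ act on $m$. Define the symmetric matrix $Du$ by requiring that the derivative of $u$ in the direction $\Sigma+tH$ be $\operatorname{tr}(H\,Du)$. Both $u$ and $\tilde u$ are real analytic in $(m,\Sigma)$ and are annihilated by the matrix-valued operator $\mathcal L=2D-\nabla\nabla^\top$. For analytic $a$ and $n\ge1$,
$$\mathcal L(au^n)=-n(n-1)au^{n-2}\nabla u\nabla u^\top-nu^{n-1}(\nabla a\nabla u^\top+\nabla u\nabla a^\top)+u^n\mathcal La, \tag{B.1}$$
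where the first term is absent if $n=1$.

Near $(m_0,I_2)$, use analytic coordinates $(u,\ell,\Sigma)$ on a small box, with $\ell$ linear in $m$. Let $\Gamma=\{u=0\}$. For each $\Sigma$, the section $\Gamma_\Sigma$ is a connected arc of nonzero curvature.

Write $\tilde u=a_1u$. By (B.1), $\nabla a_1\nabla u^\top+\nabla u\nabla a_1^\top=0$ on $\Gamma$, which forces $\nabla a_1=0$ there. Hence $a_1=c(\Sigma)+a_3u^2$ for analytic $c$ and $a_3$. Apply (B.1) to $\tilde u=c(\Sigma)u+a_3u^3$, divide by $u$, and restrict to $\Gamma$. This gives
$$Dc(\Sigma)=3a_3\nabla u\nabla u^\top\quad\text{on }\Gamma.$$
The matrix $Dc(\Sigma)$ therefore annihilates every tangent vector of $\Gamma_\Sigma$. These vectors span $\mathbb R^2$, so $c$ is constant.

If $\tilde u-cu$ were not identically zero on the box, it would equal $au^n$ with $n\ge3$ and $a$ not identically zero on $\Gamma$. Dividing (B.1) by $u^{n-2}$ and restricting to $\Gamma$ gives a contradiction. By analyticity, $\tilde u(\cdot,I_2)=cu(\cdot,I_2)$ on $\mathbb R^2$. Taking Fourier transforms gives $\tilde\mu=c\mu$. ∎

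### B.2 Proof of Theorem 3.1

By rotating $X$, scaling $Y$ and changing the sign of $\beta$, we may assume that $\gamma=e_1$ and $\beta=(\beta_1,\beta_\perp)$ with $\beta_1>0$. Put $\kappa=\|\beta_\perp\|<1$. For $x=(x_1,z)$ and $y\in\mathbb R$, define
$$u=y/\beta_1,\quad s=\beta^\top x,\quad \bar s=2u-s,\quad \zeta=z-2u\beta_\perp,\quad R=(1+s^2+\|\zeta\|^2)^{1/2}.$$
Expanding the squares gives
$$R^2-\bar s^2=1-\Delta,\qquad\text{where }\Delta=(2y-x_1)^2-\|x\|^2. \tag{B.2}$$

*Step 1: a reflection.* Let $A=\{b^\top x=c\}$ with $\|b\|=1$, and fix $y=b_1c$. On $A$ we have $2y-x_1=e_1^\top(2bb^\top-I)x$, so $\Delta\le0$. We claim that a point reflection of $A$ preserves $R$ and exchanges $s$ and $\bar s$.

Write $b=n_0\beta+(0,n)$. Then $u=n_0c$ and $1=n_0^2+2n_0n^\top\beta_\perp+\|n\|^2$. In the affine coordinates $(s,\zeta)$, the equation of $A$ is
$$n_0s+n^\top\zeta=c-2u\,n^\top\beta_\perp.$$
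The minimizer of $s^2+\|\zeta\|^2$ on $A$ thus has first coordinate
$$\frac{n_0(c-2u\,n^\top\beta_\perp)}{n_0^2+\|n\|^2}=u\,\frac{1-2n_0n^\top\beta_\perp}{n_0^2+\|n\|^2}=u.$$
Reflection about this minimizer proves the claim.

*Step 2: an odd function that increases in $y$.* On $\{\Delta<1\}$, (B.2) allows us to define the smooth functions
$$\varphi=\arcsin(s/R),\qquad\bar\varphi=\arcsin(\bar s/R),\qquad\alpha=\bar\varphi-\varphi.$$
Let a dot denote differentiation in $u$ at fixed $x$. Put $a=(1+\|\zeta\|^2)^{1/2}=R\cos\varphi$. Then $|\dot a|\le2\kappa$ and $\dot R=\dot a\cos\varphi$. Differentiating $s=R\sin\varphi$ and $\bar s=R\sin\bar\varphi$ gives
$$\dot\varphi=-\frac{\dot a\sin\varphi}{R},\qquad\dot{\bar\varphi}=\frac{2-\dot a\cos\varphi\sin\bar\varphi}{R\cos\bar\varphi},$$
and therefore
$$\dot\alpha=\frac{2-\dot a\sin\alpha}{R\cos\bar\varphi}\ge\frac{2(1-\kappa)}R.$$
With $C=1/(1-\kappa)$, we obtain $C\dot\alpha\ge2/R>|\dot R|/R$. So $Re^{C\alpha}$ has a positive derivative and $Re^{-C\alpha}$ has a negative one.

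Let $\tau_0=\min(\tau,1-\tau)/2$ and $\chi(t)=\tau_0c_0e^{-\lambda t^2}$, and set
$$h(x,y)=\chi(Re^{-C\alpha})-\chi(Re^{C\alpha}).$$
Then $\partial_yh>0$. The reflection of Step 1 changes the sign of $h$. Also, $h=0$ when $y=\beta_1\beta^\top x$, because then $s=\bar s$.

On $\{\Delta<1\}$, each of $|s|$, $|\bar s|$ and $\|\zeta\|$ is less than $R$. It follows in turn that $|u|<R$, $\|z\|<3R$ and $\beta_1|x_1|<4R$. Hence $R\ge\beta_1\|x\|/5$. Since $|h|\le\chi(Re^{-C\pi})$, Assumption 1 gives $|h|\le\tau_0f$ for large $\lambda$.

*Step 3: a distribution function.* The function $F_0=\tau+h/f$ takes values in $[\tau_0,1-\tau_0]$. Let $F_1=\Phi\{K(2y-x_1)\}$, where $K>0$ satisfies $\Phi(-K/\sqrt3)\le\tau_0$. Define, on all of $\mathbb R^{p+1}$,
$$F=\theta(3\Delta)F_0+\{1-\theta(3\Delta)\}F_1.$$
This function is smooth, and for each $x$ it equals $F_1$ when $|y|$ is large.

Where $\partial_y\theta(3\Delta)\ne0$, we have $|2y-x_1|\ge1/\sqrt3$. There, both $\partial_y\theta(3\Delta)$ and $F_0-F_1$ are nonpositive if $2y>x_1$, and both are nonnegative if $2y<x_1$. Their product is nonnegative, so $\partial_yF>0$ everywhere. Thus $F$ defines a regular law.

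For $A$ and $y$ as in Step 1, $F=F_0$ on $A$, and
$$\int_A\{F(y|x)-\tau\}f(x)\,dx=\int_Ah(x,y)\,dx=0.$$
This is (3.1). Finally, at $y=\beta_1\beta^\top x$ we have $\Delta\le0$, by Step 1 with $b=\beta$, and $h=0$. Hence $Q_\tau(Y|x)=\beta_1\beta^\top x$. ∎

### B.3 Proof of Theorem 4.2

*Construction.* Choose orthonormal coordinates $x=(v,z)$ in which $\mathcal S_0$ is the $v$-space. Let $r=\delta/8$ and $G(y)=\Phi\{y+\Phi^{-1}(\tau)\}$. Define $K>1$ by $G(1-K)=\delta/2$.

Take $g=g_0+g_1$ on $\mathbb R^k$, with both terms smooth, bounded and nonnegative. The function $g_0$ is radial, equals $\|v\|^2$ near zero, and equals $K$ for $\|v\|\ge r/2$. The function $g_1$ is a bump of radius one, radial about $2\beta/\|\beta\|$, and is scaled so that $E\{Vg_1(V)\}=\beta$.

Let $J=[-1,\max g]$. Let $G_0$ be a smooth distribution function, with compactly supported density, that equals $\tau$ on $J$. Put
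$$w(x)=\vartheta(x)\exp(-1+\|v\|^2/2-2\|z\|^2),\qquad\sigma(x)=1-\theta(4\|v\|^2/r^2)\{1-w(x)\}.$$
Then $0\le w\le\sigma\le1$ and $\sigma>0$. Moreover, $\sigma=w$ for $\|v\|\le r/2$, and $\sigma=1$ for $\|v\|\ge r$.

Write $\mathcal S=\mathcal S_0\oplus\mathcal W$, with $\mathcal W$ in the $z$-space, and let $\Pi_{\mathcal W}$ be the projection onto $\mathcal W$. Set
$$\zeta_{\mathcal S}(z)=e^{-\|\Pi_{\mathcal W}z\|^2}-c_{\mathcal W},\qquad\text{with }c_{\mathcal W}\text{ chosen so that }\int\zeta_{\mathcal S}(z)e^{-5\|z\|^2/2}dz=0.$$
Note that $|\zeta_{\mathcal S}|\le1$ and $\zeta_{\mathcal S_0}=0$. Choose a smooth $\eta$ supported in $(-1,1)$, with $\eta=1$ on $[-1/2,1/2]$ and $\int\eta=0$. Define $P_{\mathcal S}$ by
$$F_{\mathcal S}(y|x)=\sigma(x)G\{y-g(v)\}+\{1-\sigma(x)\}G_0(y)+t\,\eta(y)w(x)\zeta_{\mathcal S}(z). \tag{B.3}$$
Here $t>0$ is so small that
$$t\sup|\eta'|<\inf_{|y|\le1,\,v}G'\{y-g(v)\}\qquad\text{and}\qquad|G^{-1}(\tau\pm t)|<1/4.$$
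Since $w\le\sigma$, the first condition makes the law regular.

*Part (a).* The left side of
$$G\{y-g(v)\}+t\,\eta(y)\zeta_{\mathcal S}(z)=\tau \tag{B.4}$$
is strictly increasing in $y$, and the equation has a root $q_{\mathcal S}(x)\in J$. This root is the conditional quantile. Indeed, for $\|v\|\le r/2$ and $y\in J$, the quantity $F_{\mathcal S}-\tau$ is $w$ times the difference of the two sides of (B.4). For $\|v\|\ge r/2$, the root is $g(v)>1$, and $F_{\mathcal S}=\tau$ there.

By (B.4), $q_{\mathcal S}$ depends only on $(v,\Pi_{\mathcal W}z)$. For small $v$,
$$q_{\mathcal S}(x)=\|v\|^2+G^{-1}\{\tau-t\zeta_{\mathcal S}(z)\}.$$
Its gradients at points $(v,0)$ span $\mathcal S_0$, and those at points $(0,z)$ span $\mathcal W$.

*Parts (b) and (d).* For a flat $A$ of codimension at most $k$,
$$F_{\mathcal S}(y|A)-F_{\mathcal S_0}(y|A)=t\,\eta(y)E(w\zeta_{\mathcal S}|A). \tag{B.5}$$
If $A$ is shallow, this vanishes by Lemma B.1(a), because $w\phi$ is proportional to $\vartheta e^{-5\|z\|^2/2}$.

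Suppose that $A$ is not shallow. For $\|v\|\ge r$ we have $F_{\mathcal S}(1|x)\le\delta/2$, so Lemma B.1(b) gives
$$F_{\mathcal S}(1|A)\le\delta/2+2r=3\delta/4. \tag{B.6}$$
Every quantile $q$ of level $s\ge\delta$ therefore exceeds $1$. Since (B.5) vanishes for $y\ge1$, this quantile does not depend on $\mathcal S$. Its conditional risk is
$$(1-s)\int_{-\infty}^qF_{\mathcal S}(y|A)\,dy+s\int_q^\infty\{1-F_{\mathcal S}(y|A)\}\,dy,$$
which does not depend on $\mathcal S$ because $\int\eta=0$. This proves (b).

If $B$ has rank less than $k$, none of its flats is shallow. Both (B.5) and (B.6) then survive conditioning on any function of $B^\top X$ and independent noise. The same argument proves (d).

*Part (c).* The function $q_{\mathcal S}(x)-g(v)$ vanishes for $\|v\|\ge r/2$, and by (B.4) it is even in $x$. Hence $\beta_\tau^*=E\{g(V)X\}=\beta$.

A direction along which $F_{\mathcal S}(\cdot|x)$ is invariant is orthogonal to $\mathcal S$ by (a), so it lies in the $z$-space. However,
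$$F_{\mathcal S}(1|0,z)=\tau+e^{-1-2\|z\|^2}\{G(1)-\tau\}$$
is nonconstant on every line. The CS is therefore $\mathbb R^p$.

*Other predictors.* After multiplying $X$ by a scalar, Assumption 1 gives $f\ge c\phi$ for some $c>0$. The function
$$F^\circ_{\mathcal S}=(c\phi/f)F_{\mathcal S}+(1-c\phi/f)G_0$$
defines a regular law, and $(F^\circ_{\mathcal S}-\tau)f=c(F_{\mathcal S}-\tau)\phi$ for $y\in J$. All full and marginal $\tau$-quantiles of $P_{\mathcal S}$ lie in $J$. By (2.1), they are also those of the new law. ∎

### B.4 Proof of Theorem 5.1

Shift $Y$ so that $T(\varepsilon)=0$, and put $\Psi(t)=E\psi(t-\varepsilon)$. Choose $t_0>0$ with $\Psi(t_0)+\Psi(t_0-1/16)<0$.

By Assumption 3, for some $j\ge1$ the distributional derivative $\psi^{(j)}$ is nonzero and its support is bounded above. Hence there is a function $\nu$, the $j$th derivative of a smooth compactly supported function, such that $\eta=\psi*\nu$ is nonzero and has support bounded above. After translating $\nu$, we have
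$$\int\nu=0,\qquad\eta(0)\ne0,\qquad\eta=0\ \text{on }[t_0,\infty).$$
Take a smooth compactly supported $\chi(z)$ with $\int\chi=0$ and $\chi(0)\ne0$. Then $w=\vartheta\chi/\phi$ has compact support. Add $\lambda w(x)\nu(y)$ to the conditional density of $Y$. For small $\lambda>0$ this gives a regular law.

On a flat $A$ of codimension at most $k$, the original estimating function is
$$\Psi_A(t)=E\{\Psi(t-\|V\|^2)|A\},$$
and the new one is $\Psi_A(t)+\lambda\eta(t)E(w|A)$. If $A$ is shallow, they coincide by Lemma B.1(a). Otherwise, Lemma B.1(b) with $r=1/4$ gives
$$\Psi_A(t_0)\le\tfrac12\{\Psi(t_0)+\Psi(t_0-1/16)\}<0.$$
The root of $\Psi_A$ then exceeds $t_0$, so it is also the unique root of the new function.

Let $\tilde T(x)$ be the new conditional functional. It is continuous and equals $\|v\|^2$ outside a compact set. Also $\tilde T(0)\ne0$, because $\eta(0)w(0)\ne0$. If $\tilde T$ were invariant along $(n_v,n_z)\ne0$, then $\tilde T(0)=s^2\|n_v\|^2$ for all large $s$, which is impossible. The new $T$-central subspace is thus $\mathbb R^p$. ∎

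### B.5 Proof of Theorem 6.1

Let $y$ be a curved height, attained with the matrix $B_0$. Put $h(x)=\{F(y|x)-\tau\}f(x)$. Let $\mu_B$ be the image of $h(x)\,dx$ under $x\mapsto B^\top x$, and let $u_B(m,\Sigma)$ be its Gaussian convolution as in Lemma B.2. Define $\tilde h$, $\tilde\mu_B$ and $\tilde u_B$ in the same way from $\tilde P$.

The function $u_B(m,\Sigma)$ is a positive density multiplied by
$$\Pr(Y\le y\,|\,B^\top X+\Sigma^{1/2}\xi=m)-\tau.$$
It therefore has the sign of $y-Q_\tau(Y|B^\top X+\Sigma^{1/2}\xi=m)$. This quantile is continuous in $m$. It is the same under both laws, by the hypothesis applied to $B\Sigma^{-1/2}$. Hence $u_B$ and $\tilde u_B$ have the same sign and the same zeros everywhere.

The derivatives of $u_B$ in $m$ are continuous in $(m,B)$. A simple zero with nonzero curvature thus persists for all $B=(b_1,b_2)$ near $B_0$. For these $B$, Lemma B.2 gives $\tilde\mu_B=c_B\mu_B$. If $H$ and $\tilde H$ are the Fourier transforms of $h$ and $\tilde h$, it follows that
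$$\tilde H(b_1)H(b_2)=H(b_1)\tilde H(b_2)$$
on an open subset of $\mathbb R^{2p}$. Since $|h|,|\tilde h|\le f$, the exponential moment makes both transforms real analytic, so the identity holds everywhere. As $h\not\equiv0$, we obtain $\tilde h=c(y)h$. The agreement of signs gives $c(y)>0$.

Because $u_{B_0}$ changes sign, so do $h$ and $\tilde h$. Neither conditional quantile is constant, and so neither $F(y_0|\cdot)-\tau$ nor $\tilde F(y_0|\cdot)-\tau$ vanishes identically for any $y_0$.

Now let curved heights $y_n$ converge to $y_0$. Evaluating at a point where $F(y_0|x)\ne\tau$ shows that $c(y_n)$ has a finite limit. The proportionality passes to the limit, and the limiting constant cannot be zero. This proves (a).

For (b), apply (a) at $y=Q_\tau(Y|x)$ to obtain $\tilde F(y|x)=\tau$.

For (c), part (a) shows that $F$ and $\tilde F$ are invariant along the same directions, so the two central subspaces agree. If $Y$ has the same distribution function $F_Y$ under both laws, integrating (a) over $X$ gives
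$$\{c(y)-1\}\{F_Y(y)-\tau\}=0.$$
Thus $c(y)=1$ for all but at most one $y$, and $\tilde F=F$ by continuity. ∎
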